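# Poincaré's Sweeping Method: Divergence under Chaotic Control for Higher-Order Elliptic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poincaré's sweeping method solves a Dirichlet problem by solving it successively on countably many balls that cover the domain. For Laplace's equation it converges whenever each ball is visited infinitely often. We consider scalar, symmetric, coercive elliptic operators with smooth coefficients on bounded domains of dimension at least two, and prove that this convergence theorem holds if and only if the operator has order two. For every such operator of higher order, if the balls form a base of the topology, every nonzero initial error has a visiting order under which the method fails to converge even in the sense of distributions. For fourth-order operators in the plane, finite products of sweeps on a base of balls are strongly dense in the contractions of the energy space. If the coefficients of such a planar operator are analytic, as for the clamped plate, divergence also occurs on suitably chosen locally finite covers by discs with bounded overlap.

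**Key Words.** Admissible control, Balayage, Biharmonic equation, Chaotic control, Convex feasibility problem, Products of projections, Schwarz alternating method.

**AMS Classification.** 65J05, 65N55, 35J40, 31B30, 46C05.

## 1. Introduction

The sweeping method of Poincaré [15] is one of the oldest projection algorithms. It uses infinitely many sets and requires only that each be selected infinitely often. This requirement, now called chaotic control, is traced back to Poincaré in Combettes' study of countable convex feasibility problems [4]. When Browder [2] treated elliptic equations of arbitrary order, he imposed the stronger requirement of admissible control, and his abstract convergence lemma gives weak convergence. We ask whether these two concessions reflect the equations or only the method of proof.

The abstract theory does not decide the question. For finitely many subspaces, products of projections always converge weakly [1], and they converge strongly under periodic [6] or admissible [17] control. For countably many closed convex sets with a common point, admissible control gives weak convergence [4, Theorem 4.2]. In the case of subspaces, finitely many indices may be exempted from admissibility [5]. The results of [4, Theorem 5.3] on chaotic control of infinite families need conditions of interiority or uniform convexity type, which sweeping does not satisfy. On the negative side, chaotic projections can diverge for countably many rays in the plane [4, Example 4.1], and strong convergence can fail for three subspaces [10], [11] (see also [14]). In those examples the sets are designed for the purpose, whereas in sweeping they are imposed by a differential operator. Earlier work on alternating methods beyond Laplace's equation includes [7], [13], and [16].

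We use the following framework.

**Definition 1.1.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded connected open set, and let $m\ge1$. The real space $\Xi=H_0^m(\Omega)$ carries the scalar product

$$\langle u\mid v\rangle=\sum_{|\alpha|,|\beta|\le m}\int_\Omega c_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta v. \tag{1.1}$$

The coefficients $c_{\alpha\beta}=c_{\beta\alpha}$ are real, bounded, and smooth in $\Omega$, and the norm $\|\cdot\|$ given by (1.1) is assumed equivalent to the Sobolev norm. The associated elliptic operator of order $2m$ is $L:\Xi\to H^{-m}(\Omega)$, and $G=L^{-1}$.

**Definition 1.2.** A *cover* is a family $(\Omega_i)_{i\in\mathbb N}$ of open sets with compact closures in $\Omega$ and with union $\Omega$. Let $P_i$ be the projection onto

$$S_i=\{u\in\Xi\mid Lu=0\text{ in }\Omega_i\}=H_0^m(\Omega_i)^\perp .$$

An *orbit* of the sweeping method is a sequence such that

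$$(\forall n\in\mathbb N)\quad a_{n+1}=P_{i(n)}a_n. \tag{1.2}$$

The control $(i(n))_{n\ge0}$ is *chaotic* if every index occurs infinitely often. It is *admissible* if, for every $i$, there is an $M_i$ such that $i$ occurs among any $M_i$ consecutive terms.

To solve $Lu=f$, one replaces the current approximation, inside $\Omega_{i(n)}$, by the solution with the same Dirichlet data on $\partial\Omega_{i(n)}$. The error then obeys (1.2), and $\bigcap_iS_i=\{0\}$. This is the serial, exact, unrelaxed case of the algorithm of [4].

**Definition 1.3.** A cover is *fine* if it is a base of the topology of $\Omega$. An example is the family of all balls with rational center and radius whose closures lie in $\Omega$. A cover of a planar domain by discs is *graded* if every compact subset of $\Omega$ meets only finitely many discs and, for some constant $C$, each disc meets at most $C$ others and the radii of intersecting discs have ratio at most $C$.

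Our results are as follows.

- (a) Let $m\ge2$ and let the cover be fine. For every $a_0\ne0$, some chaotic orbit does not converge weakly, and some admissible orbit does not converge strongly (Theorem 3.2). Among the operators of Definition 1.1, Poincaré's theorem therefore characterizes those of order two (Corollary 3.1).
- (b) Let $m=d=2$ and let the cover be fine. Every linear contraction of $\Xi$ is a strong limit of finite products of sweeps (Theorem 4.1).
- (c) Let $m=d=2$ and let the coefficients be analytic. For every $a_0\neq0$, both failures in (a) occur on some graded cover. Moreover, finitely many weak cluster points of the chaotic orbit can be prescribed to any accuracy, provided their norms are less than $\|a_0\|$ (Theorem 4.2).

**Remark 1.1.** Projections onto a slowly turning line lose almost no norm. This fact underlies [3], [4, Example 4.1], and [11], and its continuous form is Kato's adiabatic transport [9]. We show that, when $m\geq 2$, potentials of sources carried by a moving torus of codimension two turn slowly enough for the same effect. That argument needs infinitely many sets near a given point, so (c) requires a second mechanism. Two nearby points, loaded alternately, allow a distant source to change the value of a solution at no cost in energy. Repeating this device moves all the fine structure to the boundary.

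Section 2 reduces the problem to projections associated with compact sets. Section 3 proves (a), and Section 4 proves (b) and (c).

## 2. General Propositions

**Notations.** $B(x,r)$ is an open euclidean ball. For a compact set $K\subset\Omega$, $P_K$ is the projection onto

$$\Xi_K=\{u\in\Xi\mid Lu=0\text{ in }\Omega\setminus K\}.$$

Put $I(K)=\{i\mid\Omega_i\cap K=\emptyset\}$. We call $K$ *compatible* with the cover if $\bigcup_{i\in I(K)}\Omega_i=\Omega\setminus K$. In that case $\Xi_K=\bigcap_{i\in I(K)}S_i$. Every compact subset of $\Omega$ is compatible with every fine cover.

**Proposition 2.1.** *Let $(K_j)_{j\ge1}$ be compatible compact sets, let $b_0=a_0\in\Xi$ and $b_j=P_{K_j}b_{j-1}$, and let $\varepsilon>0$. There are an orbit starting at $a_0$ and integers $n_1<n_2<\cdots$ such that $\|a_{n_j}-b_j\|\le\varepsilon$ for every $j$, and whose control is:*

- (i) *chaotic, if each $\Omega_i$ is disjoint from infinitely many $K_j$;*
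- (ii) *admissible, if each $\Omega_i$ is disjoint from all but finitely many $K_j$.*

*Proof.* Given a nonempty finite set $J\subset\mathbb N$, list the $2$-adic valuations of $1,2,\dots,2^{1+\max J}-1$ and delete the entries not in $J$. The resulting word contains each $i\in J$, and its stretches without $i$ have length less than $2^{i+1}$. Let $T_J$ be the corresponding product of projections.

By Halperin's theorem [6], the powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges. As $J$ increases to $I(K_j)$, the projections onto $\bigcap_{i\in J}S_i$ converge strongly to $P_{K_j}$. We can thus choose $r_j\ge1$ and a finite set $J_j$, with $I(K_j)\cap[0,j]\subset J_j\subset I(K_j)$, such that

$$\|T_{J_j}^{r_j}b_{j-1}-b_j\|\le2^{-j}\varepsilon .$$

Concatenate these words. Since projections are nonexpansive, the accumulated error is at most $\varepsilon$. In case (i), each $i$ belongs to infinitely many $J_j$. In case (ii), it belongs to all but finitely many, so the stretches without $i$ eventually have length less than $2^{i+2}$. ∎

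**Proposition 2.2.** *A chaotic orbit with a nonzero weak cluster point converges neither weakly nor in the sense of distributions.*

*Proof.* The orbit is bounded in $\Xi$, so the two modes of convergence coincide. It has a subsequence in each $S_i$. A weak limit would therefore lie in $\bigcap_iS_i=\{0\}$. ∎

## 3. Equations of Arbitrary Order

### 3.1. Order Two

The next theorem is the energy form of Poincaré's monotonicity argument. It is classical, and we include a proof for completeness.

**Theorem 3.1.** *If $m=1$, every chaotic orbit converges strongly to $0$, for every cover.*

*Proof.* Since $m=1$, we have $\langle u^+\mid u^-\rangle=0$ for all $u\in\Xi$. Let $\mathcal C$ be the cone of those $u$ for which $\langle u\mid\varphi\rangle\ge0$ whenever $0\le\varphi\in\Xi$. Take $u\in\mathcal C$, and put $v=P_iu$ and $w=u-v\in H_0^1(\Omega_i)$. Then $-\|w^-\|^2=\langle w\mid w^-\rangle=\langle u\mid w^-\rangle\ge0$, so $v\le u$.

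Let $z$ be the element of least norm in $\{z\in\Xi\mid z\ge v\}$. Then $z\in\mathcal C$. Since $\min(z,u)\ge v$,

$$\langle z\mid(z-u)^+\rangle\le0\le\langle u\mid(z-u)^+\rangle,$$

whence $z\le u$. Thus $0\le z-v\le w$, which implies $z-v\in H_0^1(\Omega_i)$. Consequently $\|z\|^2=\|v\|^2+\|z-v\|^2$, and minimality gives $v=z\in\mathcal C$.

An orbit starting in $\mathcal C$ therefore stays in $\mathcal C$ and decreases pointwise. For $n\le n'$ we get $\|a_n-a_{n'}\|^2\le\|a_n\|^2-\|a_{n'}\|^2$, so the orbit converges strongly. Its limit is $0$ by Proposition 2.2. The general case follows because $\mathcal C-\mathcal C$ contains the dense subspace $G(L^2(\Omega))$. ∎

### 3.2. Transport along Tori

In this subsection $m\ge2$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $Z\subset\mathbb R^2$ be open, and let $\Phi$ be a smooth diffeomorphism of $\mathbb T^{d-2}\times Z$ onto an open subset of $\Omega$. When $d=2$, the torus is a point. Suppose that $z_t=z_0+(t,0)\in Z$ for $0\le t\le T$, and put

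$$\Sigma_t=\Phi(\mathbb T^{d-2}\times\{z_t\}).$$

We complexify $\Xi$, with scalar products linear in the first variable. All constants below are uniform for times in $[0,T]$.

Fix $\chi\in C_c^\infty(Z)$, real and equal to $1$ near the segment $[z_0,z_T]$. For $u\in\Xi$, let $\hat u(\xi)$ be the Fourier transform of $\chi\cdot(u\circ\Phi)$ at $\xi=(k,\zeta)\in\mathbb Z^{d-2}\times\mathbb R^2$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $\alpha\in\mathbb N^2$ with $|\alpha|\le m-2$, define $e_{k\alpha}(t)\in\Xi$ by

$$\langle u\mid e_{k\alpha}(t)\rangle=\langle k\rangle^{m-1-|\alpha|}\int_{\mathbb R^2}\zeta^\alpha e^{i\zeta\cdot z_t}\,\hat u(k,\zeta)\,d\zeta . \tag{3.1}$$

The integral converges by the Cauchy–Schwarz inequality. Up to a nonzero factor, it is the $k$th Fourier coefficient of $\partial_z^\alpha(u\circ\Phi)(\cdot,z_t)$.

**Lemma 3.1.** *The vectors $e_{k\alpha}(t)$ form a Riesz basis of $\Xi_{\Sigma_t}$, with bounds independent of $t$.*

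*Proof.* The vectors of $\Xi_{\Sigma_t}$ represent the functionals on $\Xi$ that are supported in $\Sigma_t$. Through $\Phi$ and $\chi$, these correspond, with uniformly equivalent norms, to the elements of $H^{-m}(\mathbb T^{d-2}\times\mathbb R^2)$ supported in $\{z=z_t\}$. A distribution supported at a point has a polynomial symbol, so such a functional has the form

$$u\mapsto\sum_k\int Q_k(\zeta)e^{i\zeta\cdot z_t}\hat u(k,\zeta)\,d\zeta$$

with polynomials $Q_k$. Its squared norm is equivalent to $\sum_k\int|Q_k(\zeta)|^2\langle\xi\rangle^{-2m}d\zeta$. The $k$th integral is finite exactly when $\deg Q_k\le m-2$. Write $Q_k(\zeta)=\sum_\alpha\sigma_{k\alpha}\langle k\rangle^{m-1-|\alpha|}\zeta^\alpha$. After dilating $\zeta$ by $\langle k\rangle$, this integral becomes

$$\int\Big|\sum_\alpha\sigma_{k\alpha}\zeta^\alpha\Big|^2\langle\zeta\rangle^{-2m}d\zeta,$$

which is equivalent to $\sum_\alpha|\sigma_{k\alpha}|^2$, uniformly in $k$. ∎

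Let $\Gamma(s,t)$ be the matrix whose entry in row $(k,\alpha)$ and column $(l,\beta)$ is $\langle e_{l\beta}(t)\mid e_{k\alpha}(s)\rangle$. By Lemma 3.1, $\mathsf A(s)=\Gamma(s,s)$ is uniformly bounded and uniformly positive definite on $\ell^2$. Let $\mathsf M$ be the diagonal matrix with entries $\langle k\rangle$.

**Lemma 3.2.** *The entries of $\Gamma$ are of class $C^1$. With $\mathsf B(s)=\partial_t\Gamma(s,t)|_{t=s}$, the following hold:*

- (i) *$\dot{\mathsf A}=\mathsf B+\mathsf B^*$ entrywise;*
- (ii) *$\mathsf A$ and $\mathsf B\mathsf M^{-1}$ are bounded operators on $\ell^2$, Lipschitz in $s$ in operator norm;*
- (iii) *$\mathsf M\mathsf B\mathsf M^{-2}$, $[\mathsf A,\mathsf M]$, $[\mathsf A,\mathsf M^2]\mathsf M^{-1}$, and $[\mathsf B,\mathsf M^2]\mathsf M^{-2}$ are uniformly bounded;*
- (iv) *$\mathsf R(s,t)=\Gamma(s,t)-\mathsf A(s)-(t-s)\mathsf B(s)$ satisfies $\|\mathsf R(s,t)\mathsf M^{-2}\|\le C|t-s|^{3/2}$.*

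*Proof.* Define $E_\xi\in\Xi$ by $\langle u\mid E_\xi\rangle=\hat u(\xi)$. In the coordinates $x=(y,z)$ given by $\Phi$, it is the image under $G$ of $\chi e^{i\xi\cdot x}/|\det\Phi'|$.

The elliptic operator $L$ has a properly supported parametrix $G_0$ of order $-2m$ [8, Section 18.1]. Thus $LG_0=\mathrm{Id}+R_1$ and $G_0L=\mathrm{Id}+R_2$, where $R_1$ and $R_2$ have smooth kernels. Hence $G=G_0-G_0R_1+R_2GR_1$ is a pseudodifferential operator of order $-2m$ in $\Omega$. It follows that $\chi\cdot(E_{\xi'}\circ\Phi)=e^{i\xi'\cdot x}q(x,\xi')$, where $q$ has fixed compact support in $x$ and $|\partial_x^\gamma q|\le C_\gamma\langle\xi'\rangle^{-2m}$. Integration by parts gives, for every $N$,

$$|\langle E_{\xi'}\mid E_\xi\rangle|\le C_N\langle\xi'\rangle^{-2m}\langle\xi-\xi'\rangle^{-N}. \tag{3.2}$$

Put $\xi'=(l,\eta)$ and apply (3.1) twice. We have $\langle k\rangle^{m-1-|\alpha|}|\zeta^\alpha|\le\langle k\rangle\langle\xi\rangle^{m-2}$, and likewise for $(l,\beta,\eta)$. Together with (3.2) and the inequality $\langle a\rangle\le\sqrt2\langle b\rangle\langle a-b\rangle$, this yields

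$$\Gamma_{k\alpha,l\beta}(s,t)=\iint e^{i(s\zeta_1-t\eta_1)}\kappa_{k\alpha,l\beta}(\zeta,\eta)\,d\zeta\,d\eta,\qquad|\kappa_{k\alpha,l\beta}|\le C_N\langle l\rangle^2\langle\xi'\rangle^{-4}\langle\xi-\xi'\rangle^{-N},$$

where $\kappa$ does not depend on $(s,t)$. For $0\le\theta\le3/2$ and every $N$, we deduce

$$\iint\langle\xi-\xi'\rangle\langle\xi'\rangle^\theta|\kappa_{k\alpha,l\beta}|\,d\zeta\,d\eta\le C_N\langle l\rangle^\theta\langle k-l\rangle^{-N}. \tag{3.3}$$

The case $\theta=1$ justifies one differentiation under the integral in either variable. Then (i) follows from $\Gamma(s,t)^*=\Gamma(t,s)$.

On the diagonal $s=t$, the phase is $s(\zeta_1-\eta_1)$. Hence (3.3) bounds the entries of $\mathsf A$ and $\dot{\mathsf A}$ by $C_N\langle k-l\rangle^{-N}$, and those of $\mathsf B$ and $\dot{\mathsf B}$ by $C_N\langle l\rangle\langle k-l\rangle^{-N}$. By Schur's test, a matrix with entries $O(\langle k-l\rangle^{-d})$ is bounded on $\ell^2$. This proves (ii). It also proves (iii), because $|\langle k\rangle^j-\langle l\rangle^j|\le C\langle l\rangle^{j-1}\langle k-l\rangle^j$ for $j=1,2$.

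Finally, (iv) follows from $|e^{i\omega}-1-i\omega|\le2|\omega|^{3/2}$ and (3.3) with $\theta=3/2$. ∎

**Proposition 3.1.** *Let $W_N=P_{\Sigma_T}\cdots P_{\Sigma_{2T/N}}P_{\Sigma_{T/N}}P_{\Sigma_0}$. For every $v\in\Xi_{\Sigma_0}$, we have $\|W_Nv\|\to\|v\|$ and $W_N^*W_Nv\to v$ as $N\to\infty$.*

*Proof.* The second assertion follows from the first, since $\|W_N^*W_Nv-v\|^2\le2(\|v\|^2-\|W_Nv\|^2)$. By density, we may assume that $v=\sum\sigma^0_{k\alpha}e_{k\alpha}(0)$ with $\sigma^0$ finitely supported.

We first solve $\mathsf A\dot\sigma+\mathsf B\sigma=0$. Let $\mathsf A_r$ and $\mathsf B_r$ be the compressions to the indices $|k|\le r$. For large $r$, let $\sigma_r$ solve the finite-dimensional system

$$\mathsf A_r\dot\sigma_r+\mathsf B_r\sigma_r=0,\qquad\sigma_r(0)=\sigma^0 .$$

By Lemma 3.2(i), $(\mathsf A\sigma_r,\sigma_r)_{\ell^2}$ is constant and equal to $\|v\|^2$. Compression commutes with $\mathsf M$, so the following estimates are uniform in $r$. First, $\|\dot\sigma_r\|\le C\|\mathsf M\sigma_r\|$. Next, the identity

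$$\mathsf A_r\mathsf M\dot\sigma_r=-\mathsf M\mathsf B_r\sigma_r+[\mathsf A_r,\mathsf M]\dot\sigma_r$$

gives $\|\mathsf M\dot\sigma_r\|\le C\|\mathsf M^2\sigma_r\|$. Finally, $\tau=\mathsf M^2\sigma_r$ satisfies

$$\mathsf A_r\dot\tau+\mathsf B_r\tau=[\mathsf A_r,\mathsf M^2]\dot\sigma_r+[\mathsf B_r,\mathsf M^2]\sigma_r,$$

whose right-hand side has norm at most $C\|\tau\|$. Using Lemma 3.2(i) again, we obtain $\frac{d}{dt}(\mathsf A\tau,\tau)\le C(\mathsf A\tau,\tau)$. Gronwall's inequality yields

$$\|\mathsf M^2\sigma_r\|+\|\mathsf M\dot\sigma_r\|\le C\quad\text{on }[0,T].$$

Since $\mathsf M^{-1}$ is compact, Ascoli's theorem provides a subsequence along which $\mathsf M\sigma_r\to\mathsf M\sigma$ uniformly and $\dot\sigma_r\to\dot\sigma$ weakly in $L^2(0,T;\ell^2)$. Then $\mathsf M^2\sigma$ is bounded, $\mathsf M\sigma$ is Lipschitz, and $\mathsf A\dot\sigma+\mathsf B\sigma=0$ almost everywhere. The curve $v(t)=\sum\sigma_{k\alpha}(t)e_{k\alpha}(t)\in\Xi_{\Sigma_t}$ starts at $v$ and has constant norm.

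By Lemma 3.1, $\|P_{\Sigma_s}v(t)-v(s)\|$ is at most a constant times the $\ell^2$ norm of

$$\Gamma(s,t)\sigma(t)-\mathsf A(s)\sigma(s)=\mathsf R(s,t)\sigma(t)+\int_s^t\big(\mathsf A(s)\dot\sigma(\lambda)+\mathsf B(s)\sigma(t)\big)\,d\lambda .$$

The integrand equals

$$(\mathsf A(s)-\mathsf A(\lambda))\dot\sigma(\lambda)+(\mathsf B(s)-\mathsf B(\lambda))\sigma(\lambda)+\mathsf B(s)(\sigma(t)-\sigma(\lambda)),$$

which is $O(|t-s|)$ by Lemma 3.2(ii). In view of Lemma 3.2(iv), we conclude that

$$\|P_{\Sigma_s}v(t)-v(s)\|\le C|t-s|^{3/2}.$$

Summing over the $N$ steps gives $\|W_Nv-v(T)\|\le CN^{-1/2}$. ∎

### 3.3. Order Four and Higher

**Theorem 3.2.** *Let $m\ge2$, let the cover be fine, and let $a_0\in\Xi\setminus\{0\}$. Then:*

- (i) *some chaotic orbit starting at $a_0$ converges neither weakly nor in the sense of distributions;*
- (ii) *some admissible orbit starting at $a_0$ converges weakly to $0$ but not strongly.*

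*Proof.* Take $x_0\in\Omega$ in the support of $a_0$. After a similarity, we may assume that $x_0=(1,0,\dots,0)$ and that the origin is a nearest point of $\partial\Omega$. Thus $B(x_0,1)\subset\Omega$.

The torus $\mathbb T^{d-2}$ embeds in $\mathbb R^{d-1}$ as a two-sided hypersurface. Hence there is a diffeomorphism $\phi$ of $\mathbb T^{d-2}\times\,]-1,1[$ onto an open subset of $B(0,1/4)\subset\mathbb R^{d-1}$ that contains $0$. Put $Z=\,]-1/2,+\infty[\,\times\,]-1,1[$ and

$$\Phi(y,z',z'')=e^{-z'}\big(1,\phi(y,z'')\big).$$

The range of $\Phi$ is an open neighborhood of $x_0$, and it lies in $B(x_0,1)$ because $e^{1/2}(1+1/16)<2$.

The Fourier coefficients of $a_0\circ\Phi$ in $y$ belong to $H^m_{\rm loc}(Z)$. They are therefore continuous, and they do not all vanish identically. Choose $z_0\in Z$ at which one of them is nonzero. By (3.1), $v=P_{\Sigma_0}a_0\ne0$. Put $\varepsilon=\|v\|/3$. The tori $\Sigma_t$ are defined for all $t\ge0$ and shrink to the origin, so each $\Omega_i$ is disjoint from $\Sigma_t$ for all large $t$.

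(i) For $j\ge1$, Proposition 3.1 with $T=j$ gives a product $W^{(j)}$, running from $\Sigma_0$ to $\Sigma_j$, such that $\|W^{(j)*}W^{(j)}v-v\|\le2^{-j}\varepsilon$. List the tori that occur in these round trips, in the order in which they act, and apply Proposition 2.1(i). We obtain a chaotic orbit with a subsequence within $2\varepsilon$ of $v$. This orbit has a nonzero weak cluster point, and Proposition 2.2 applies.

(ii) Apply Proposition 3.1 successively on the intervals $[j-1,j]$, $j\ge1$, choosing the subdivision so that the current vector loses at most $2^{-j}\varepsilon$ in norm. Proposition 2.1(ii) gives an admissible orbit with a subsequence of norm at least $\varepsilon$. Every admissible orbit converges weakly to a point of $\bigcap_iS_i=\{0\}$ by [2, Lemma 3] or [4, Theorem 4.2]. ∎

Theorems 3.1 and 3.2 give the announced characterization.

**Corollary 3.1.** *For every domain and operator as in Definition 1.1, the following are equivalent:*

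- (i) *$L$ has order two;*
- (ii) *for every cover by balls, every chaotic orbit converges weakly;*
- (iii) *for every cover by balls, every admissible orbit converges strongly;*
- (iv) *for every cover, every chaotic orbit converges strongly to $0$.*

## 4. Fourth-Order Equations in the Plane

Throughout this section $m=d=2$. By Sobolev's embedding theorem, each $p\in\Omega$ determines a vector $g_p\in\Xi$ with $\langle u\mid g_p\rangle=u(p)$, and

$$\|g_p-g_q\|\le C|p-q|^{3/4}. \tag{4.1}$$

These vectors are linearly independent. For $A\subset\Omega$, let $V_A$ be the linear span of $(g_p)_{p\in A}$. Then $V_\Omega$ is dense in $\Xi$. An element of $H^{-2}(\mathbb R^2)$ supported at a point is a multiple of the Dirac mass, so $\Xi_K=V_K$ for finite $K$. In particular, $P_Ku=P_Kv$ if and only if $u=v$ on $K$. We use repeatedly that a connected open subset of the plane remains connected when finitely many points are removed.

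### 4.1. Products of Sweeps

For a finite set $F\subset\Omega$ and a nonempty connected open set $U\subset\Omega$, let $\mathcal M(F,U)$ be the strong closure of the set of finite products of the projections $P_{F\cup J}$, where $J\subset U$ is finite. It is a semigroup of contractions.

**Proposition 4.1.** *Let $K\subset U\setminus F$ be finite, and let $Q$ be a rotation of $V_{F\cup K}$ that fixes $V_F$ pointwise. Then $QP_{F\cup K}\in\mathcal M(F,U)$.*

*Proof.* We begin by moving one point. Let $E'$ be finite with $F\subset E'\subset F\cup U$. For $x\in U\setminus E'$, let $\nu_x$ be the normalization of $g_x-P_{E'}g_x$, so that $P_{E'\cup\{x\}}=P_{E'}+\langle\cdot\mid\nu_x\rangle\nu_x$. Join $x$ to $x'$ by a polygonal path in $U\setminus E'$, and divide it into $N$ arcs of equal length. By (4.1), consecutive vectors $\nu$ have scalar product $1-O(N^{-3/2})$. Multiplying the projections and letting $N\to\infty$, we get

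$$P_{E'}+\langle\cdot\mid\nu_x\rangle\nu_{x'}\in\mathcal M(F,U). \tag{4.2}$$

Now fix distinct $p,q\in K$ and put $E=(F\cup K)\setminus\{p,q\}$. For $x\in U\setminus E$, let $u_x$ be the normalization of $g_x-P_Eg_x$. For $x\ne y$, let $\vartheta(x,y)\in\,]0,\pi[$ be the angle between $u_x$ and $u_y$, and let $\Pi(x,y)$ be the plane they span, oriented by $(u_x,u_y)$.

With $E'=E\cup\{y\}$, the operator (4.2) fixes $V_E$ and $u_y$, and it maps $\Pi(x,y)$ isometrically onto $\Pi(x',y)$, preserving orientation. The second point can be moved in the same way. Measure polar angles in $\Pi(x,y)$ from $u_x$. Moving the second point leaves them unchanged, while moving the first adds $\vartheta(x',y)-\vartheta(x,y)$. Hence the loop

$$(p,q)\to(x,q)\to(x,y)\to(p,y)\to(p,q)$$

fixes $V_E$ and rotates $\Pi(p,q)$ through the angle

$$\omega(x,y)=\vartheta(x,q)-\vartheta(p,q)+\vartheta(p,y)-\vartheta(x,y).$$

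The loop is available whenever $x\ne q$, $y\ne p$, and $x\ne y$. These conditions remove three affine subspaces of codimension two from the connected open set $(U\setminus E)^2$, so they define a connected set. On that set $\omega$ is continuous, $\omega(p,q)=0$, and $\omega(x,y)\to-2\vartheta(p,q)\ne0$ as $(x,y)\to(q,p)$. Its range thus contains a nondegenerate interval. By composing loops we obtain every rotation of $\Pi(p,q)$.

For $p\in K$, let $h_p\in V_{F\cup K}$ equal $1$ at $p$ and $0$ at the other points of $F\cup K$. These vectors form a basis of $V_{F\cup K}\cap V_F^\perp$, and $\Pi(p,q)=V_{F\cup K}\cap V_E^\perp$ is spanned by $h_p$ and $h_q$. The infinitesimal rotations $h_p\wedge h_q$ span the skew-symmetric operators on $V_{F\cup K}\cap V_F^\perp$. The corresponding plane rotations therefore generate its rotation group. ∎

**Corollary 4.1.** *If $u,v\in V_{F\cup U}$ agree on $F$ and $\|u\|=\|v\|$, then some element of $\mathcal M(F,U)$ maps $u$ to $v$.*

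*Proof.* Choose $K\subset U\setminus F$ with at least two points such that $u,v\in V_{F\cup K}$. We have $P_Fu=P_Fv$, and the components orthogonal to $V_F$ have equal norms. A rotation maps one of these components to the other. ∎

**Theorem 4.1.** *Let $m=d=2$ and let the cover be fine. The strong closure of the set of finite products of $(P_i)_{i\in\mathbb N}$ is the set of all linear operators on $\Xi$ of norm at most $1$.*

*Proof.* The closure consists of contractions. By the proof of Proposition 2.1, it contains each $P_K$, and hence $\mathcal M(\emptyset,\Omega)$.

Let $\|T\|\le1$, let $K\subset\Omega$ be finite, and put $T_K=P_KTP_K$. Take $K'\supset K$ with $\operatorname{card}K'=2\operatorname{card}K+1$, and an isometry $\iota:V_K\to V_{K'}\cap V_K^\perp$. The isometry

$$u\mapsto T_Ku+\iota(\mathrm{Id}-T_K^*T_K)^{1/2}u$$

of $V_K$ into $V_{K'}$ extends to a rotation $Q$ of $V_{K'}$. By Proposition 4.1, $T_K=P_K(QP_{K'})P_K\in\mathcal M(\emptyset,\Omega)$. As $K$ increases to a countable dense subset of $\Omega$, $T_K\to T$ strongly. ∎

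**Remark 4.1.** Generating a full group of isometries by carrying a subspace around loops is the principle of holonomic quantum computation [18]. Here the holonomy is nontrivial because two points can be exchanged in the plane without colliding.

### 4.2. Chains and Their Defects

From now on the coefficients $c_{\alpha\beta}$ are real analytic in $\Omega$. The next lemma is an instance of the duality between Runge approximation and unique continuation [12].

**Lemma 4.1.** *Let $K\subset\Omega$ be finite, let $p\in K$, and let $D$ be an open disc with closure in $\Omega\setminus K$. Then $u\mapsto(u|_K,\partial_1u(p))$ maps $V_D$ onto $\mathbb R^K\times\mathbb R$.*

*Proof.* Suppose that $\ell(u)=\sum_{q\in K}b_qu(q)+b\,\partial_1u(p)$ vanishes on $V_D$. The elements of $\overline{V_D}$ satisfy $Lu=0$ outside $\overline D$, so interior regularity shows that $\ell$ vanishes on $\overline{V_D}$. Moreover, $G$ maps $L^2(\Omega)$ continuously into $H^4_{\rm loc}(\Omega)\subset C^1(\Omega)$. Hence $\ell(G\varphi)=\int f\varphi$ for some $f\in L^2(\Omega)$.

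If $\varphi\in C_c^\infty(D)$, then $G\varphi$ is orthogonal to every function vanishing on $D$, that is, $G\varphi\in\overline{V_D}$. Therefore $f=0$ on $D$. For $\psi\in C_c^\infty(\Omega)$ we have $\int fL\psi=\ell(\psi)$, so $Lf=0$ in $\Omega\setminus K$. Solutions of a homogeneous elliptic equation with analytic coefficients are analytic [8, Section 8.6], and $\Omega\setminus K$ is connected. Thus $f=0$ almost everywhere. Consequently $\ell$ vanishes on all test functions, and its coefficients are zero. ∎

**Definition 4.1.** The *load* $c_p(u)$ of $u\in V_\Omega$ at $p$ is the coefficient of $g_p$ in $u$. A *chain* is a finite sequence $X$ in $V_\Omega$. Its *support* $\operatorname{supp}X$ is the finite set of points at which some term has a nonzero load. A step $(u,u')$ between consecutive terms is *lawful at $p$* if

$$u(p)=u'(p)\qquad\text{or}\qquad c_p(u)=c_p(u')=0 .$$

A *defect* of $X$ is a point at which some step is not lawful. The set of defects, $\operatorname{def}X$, is contained in $\operatorname{supp}X$.

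For a plate resting on point supports, lawfulness says that a support may be raised or lowered only while it bears no load.

**Proposition 4.2.** *Let $X$ be a chain whose terms have norm less than $\rho$. Let $p\in\operatorname{def}X$, let $O\subset\Omega$ be a neighborhood of $p$, and let $U\subset\Omega$ be nonempty and open. By inserting terms of norm less than $\rho$ between those of $X$, one can obtain a chain $X'$ with*

$$\operatorname{supp}X'\subset\operatorname{supp}X\cup O\cup U,\qquad\operatorname{def}X'\subset(\operatorname{def}X\setminus\{p\})\cup U .$$

*Proof.* Let $K=\operatorname{supp}X$, and let $D$ be a disc with closure in $U\setminus K$. Lemma 4.1 provides $\phi_q\in V_D$, for $q\in K$, equal to $1$ at $q$ and to $0$ on $K\setminus\{q\}$. It also provides $\psi\in V_D$ with $\psi|_K=0$ and $\partial_1\psi(p)=1$. These functions are smooth near $p$.

For small $h>0$, the point $p'=p+(h,0)$ lies in $O\setminus(K\cup D)$, and $\psi_h=\psi/\psi(p')$ has norm $O(1/h)$. Put

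$$f=g_{p'}-g_p,\qquad f_1=f-\sum_{q\in K}f(q)\phi_q .$$

Then $f_1|_K=0$. By (4.1), $\|f\|$, $\|f_1\|$, and the numbers $f(q)$ are $O(h^{3/4})$. Since $f(p')-f(p)=\|f\|^2$,

$$f_1(p')=f_1(p')-f_1(p)=\|f\|^2-\sum_{q\in K}f(q)\big(\phi_q(p')-\phi_q(p)\big)=O(h^{3/2}).$$

Define $\tau=f_1-f_1(p')\psi_h$ and $\gamma=\phi_p-\phi_p(p')\psi_h$. They have the following properties.

- The function $\tau$ vanishes on $K\cup\{p'\}$ and belongs to $g_{p'}-g_p+V_D$. Its norm is $O(h^{1/2})$.
- The function $\gamma$ belongs to $V_D$, equals $1$ at $p$, and vanishes on $(K\setminus\{p\})\cup\{p'\}$.

Divide each step of $X$ into $N$ equal steps. This creates no new defect. Then replace each small step $(u,u')$ by the four steps

$$u\ \to\ u+c\tau\ \to\ u+c\tau+s\gamma\ \to\ u+s\gamma\ \to\ u', \tag{4.3}$$

where $c=c_p(u)$ and $s=u'(p)-u(p)$. We check lawfulness at each point of $K\cup\{p'\}$.

- At $p$, only the second step changes the value, and both of its ends have load $c-c=0$.
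- At $p'$, only the fourth step changes the value, and both of its ends have load $0$.
- At $q\in K\setminus\{p\}$, the first three steps leave the value unchanged, and the fourth has the same values and loads as $(u,u')$.

All other loaded points lie in $D$, so the two inclusions hold.

The subdivision points lie in the convex hull of $X$, and $c$ is bounded independently of $h$ and $N$. Choose $h$ so that $|c|\,\|\tau\|$ is small, and then $N$ so that $|s|\,\|\gamma\|$ is small. All the terms in (4.3) then have norm less than $\rho$. ∎

### 4.3. Graded Covers

**Lemma 4.2.** *If $\Lambda\subset\Omega$ has no accumulation point in $\Omega$, there is a graded cover with which every finite subset of $\Lambda$ is compatible. The constant in Definition 1.3 can be taken absolute.*

*Proof.* Let $Y=\Lambda\cup(\mathbb R^2\setminus\Omega)$ and $\delta(x)=\operatorname{dist}(x,Y)$. For $p\in\Lambda$, put $r_p=\operatorname{dist}(p,Y\setminus\{p\})/10$. Take the disc $B(p,r_p)$, together with three open discs of radius $r_p$ whose centers are equally spaced on its boundary. These three discs omit $p$ and cover $B(p,r_p)\setminus\{p\}$. All four lie in $B(p,2r_p)$, and the discs $B(p,2r_p)$ are pairwise disjoint.

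Let $E=\Omega\setminus\bigcup_pB(p,r_p)$. Choose a maximal set $E_0\subset E$ for which the discs $B(x,\delta(x)/20)$, $x\in E_0$, are disjoint. Add the Whitney discs $B(x,\delta(x)/4)$, $x\in E_0$. They avoid $\Lambda$, and they cover $E$ because $\delta$ is $1$-Lipschitz. Thus the discs that avoid $\Lambda$ cover $\Omega\setminus\Lambda$, while $B(p,r_p)\cap\Lambda=\{p\}$. This proves compatibility.

Two intersecting Whitney discs have radii in ratio at most $5/3$. If $B(x,\delta(x)/4)$ meets $B(p,2r_p)$, then $r_p\le|x-p|\le2r_p+|x-p|/4$, and therefore $\delta(x)=|x-p|\in[r_p,8r_p/3]$. Intersecting discs thus have comparable radii, and comparison of areas bounds the number of neighbors of each disc.

Finally, each disc lies in $B(x,\operatorname{dist}(x,\partial\Omega)/4)$, where $x\in\Lambda\cup E_0$ is the point that produced it. The discs that meet a given compact subset of $\Omega$ therefore come from points in a compact set $H\subset\Omega$. The set $\Lambda\cap H$ is finite. So is $E_0\cap H$, because $\delta$ is bounded away from zero on the compact set $E\cap H$. ∎

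**Theorem 4.2.** *Let $m=d=2$ and let the coefficients be analytic. Let $a_0\in\Xi\setminus\{0\}$, let $v_1,\dots,v_r\in\Xi$ have norms less than $\|a_0\|$, and let $\varepsilon>0$. There is a graded cover of $\Omega$ by discs for which:*

- (i) *some chaotic orbit starting at $a_0$ has, for each $l$, a weak cluster point within $\varepsilon$ of $v_l$;*
- (ii) *some admissible orbit starting at $a_0$ converges weakly to $0$ and satisfies $\|a_n\|\ge\|a_0\|-\varepsilon$ for all $n$.*

*Proof.* Put $\rho=\|a_0\|$. Choose $a,v_1',\dots,v_r'\in V_\Omega$, within $\varepsilon/4$ of $a_0,v_1,\dots,v_r$ respectively, with $\|a\|=\rho$ and $\|v_l'\|<\rho$. Let $U_0=\Omega$, and let $U_1\supset U_2\supset\cdots$ be open discs in $\Omega$ that are internally tangent at a point of $\partial\Omega$ and whose radii tend to $0$. Each compact subset of $\Omega$ meets only finitely many $U_k$.

*Step 1: moving the defects to the boundary.* Let $X_0=(0,v_1',\dots,v_r',0)$. Suppose that $X_k$ has been constructed with $\operatorname{def}X_k\subset U_k$. Apply Proposition 4.2, with $O=U_k$ and $U=U_{k+1}$, until no defect remains outside $U_{k+1}$. This takes finitely many applications and defines $X_{k+1}$.

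Each $X_k$ begins and ends at $0$, passes through every $v_l'$, and has terms of norm less than $\rho$. With $K_k=\operatorname{supp}X_k$, we have

$$\operatorname{def}X_k\subset U_k,\qquad K_{k+1}\subset K_k\cup U_k. \tag{4.4}$$

*Step 2: storing the spare energy near the boundary.* Since $V_{U_k}$ has infinite dimension, it contains a unit vector $w_k$ that vanishes on $K_k$, and hence is orthogonal to $V_{K_k}$. Each test function is orthogonal to $w_k$ for large $k$, so $w_k\to0$ weakly. To each term $u$ of $X_k$ associate

$$\tilde u=u+(\rho^2-\|u\|^2)^{1/2}w_k,$$

which has norm $\rho$.

Given a step $(u,u')$ of $X_k$, let $F$ be the set of points outside $U_k$ at which $u$ or $u'$ has a nonzero load. Then $F\subset K_k$ and $\tilde u,\tilde u'\in V_{F\cup U_k}$. The step is lawful on $F$ by (4.4), so $\tilde u=\tilde u'$ on $F$. By Corollary 4.1, an element of $\mathcal M(F,U_k)$ maps $\tilde u$ to $\tilde u'$. Likewise, an element of $\mathcal M(\emptyset,U_k)$ maps $\rho w_k$ to $\rho w_{k+1}$, and an element of $\mathcal M(\emptyset,U_0)$ maps $a$ to $\rho w_0$.

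*Step 3: two itineraries.* Both itineraries begin with the transition $a\to\rho w_0$. At stage $k=0,1,\dots$, the first runs through the vectors $\tilde u$ associated with $X_k$ and then makes the transition $\rho w_k\to\rho w_{k+1}$. The second makes only this last transition.

In each itinerary, realize the $j$th transition, $j\geq1$, with error at most $2^{-j}\varepsilon/4$, by a finite product of the projections that generate the relevant semigroup. This gives two sequences of finite subsets of $\Omega$. The sets used at stage $k$ lie in $K_k\cup U_k$, and those used for $\rho w_k\to\rho w_{k+1}$ lie in $U_k$.

*Step 4: the cover and the controls.* Let $\Lambda$ be the union of all the sets in the two sequences. By (4.4), the stages from $k$ onward use only points of $K_k\cup U_k$. Hence $\Lambda\setminus U_k$ is finite for every $k$, and $\Lambda$ has no accumulation point in $\Omega$. Take the cover given by Lemma 4.2. Each of its discs is disjoint from $U_k$ for large $k$. Proposition 2.1, applied from $a_0$ with accuracy $\varepsilon/4$, therefore turns the first itinerary into a chaotic orbit and the second into an admissible orbit. Along a subsequence, each orbit follows its itinerary with error at most $3\varepsilon/4$.

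For each $l$, the first itinerary contains the vectors $v_l'+(\rho^2-\|v_l'\|^2)^{1/2}w_k$, which converge weakly to $v_l'$. By weak compactness and weak lower semicontinuity of the norm, the chaotic orbit has a weak cluster point within $3\varepsilon/4$ of $v_l'$. This proves (i).

The vectors of the second itinerary have norm $\rho$, and $(\|a_n\|)_{n\geq0}$ is nonincreasing. This gives the lower bound in (ii). Weak convergence to $0$ follows from [4, Theorem 4.2]. ∎

**Remark 4.2.** Take $v_1=a_0/2$, $v_2=-a_0/2$, and $\varepsilon$ small. Since $\Xi$ embeds compactly in $C(\overline\Omega)$, the error comes uniformly close to each of $\pm a_0/2$ infinitely often. In particular it diverges pointwise on a nonempty open set. For this cover and this control, the starting points whose orbits converge weakly form a proper closed subspace, so divergence holds on a dense open subset of $\Xi$.

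**Remark 4.3.** Theorems 4.1 and 4.2 apply to the clamped plate, $L=\Delta^2$, on every bounded planar domain. Suppose that $\Omega$ is simply connected. Then $u\mapsto(-\partial_2u,\partial_1u)$ maps $\Xi$ isometrically onto the closure, in the Dirichlet norm, of the divergence-free test fields, and the same holds on each disc. Both theorems therefore also hold for the sweeping method applied to the planar Stokes system on such domains.

**Remark 4.4.** The cover in Theorem 4.2 depends on the data, and it is not in general position, since three boundary circles pass through each point of $\Lambda$. We make no claim for arbitrary graded covers, nor for locally finite covers when $m\geq2$ and $(m,d)\ne(2,2)$. The arguments also leave open the case $d=1$ and the Lamé system of compressible elasticity.
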